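# An Elementary Proof That Optimal Eco-driving Across Multiple Signalized Intersections Has Piecewise Linear Acceleration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meng and Cassandras stated that the time- and energy-optimal acceleration of a vehicle crossing several signalized intersections in free flow is piecewise linear, continuous, and zero at the final crossing. This paper gives a short proof that uses neither the minimum principle nor multipliers. It covers any number of intersections, with speed and acceleration limits, a positive minimum speed and a positive energy weight. The piecewise linear form needs no further hypothesis. The other two claims are proved when the green intervals used by the optimal trajectory can be met with some slack, which is the case for almost all road lengths. They also follow whenever the multipliers presupposed in the original proof exist. Without some such condition they are false, as two examples show, and we give a necessary and sufficient one.

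## I. Introduction

A vehicle that knows the timing of the traffic lights ahead can plan its speed so that it never stops. Such plans have been computed by model predictive control [1] and by dynamic programming [2]. For on-line use it helps to know the shape of the optimal acceleration in advance, since only a few parameters then remain to be found.

Meng and Cassandras determined this shape for one intersection in [3]. For several intersections, Theorem 1 of their paper [4] states that the optimal acceleration is piecewise linear, continuous, and zero at the last crossing. The proof is written for two intersections. It introduces two co-states and four multiplier functions, takes a first variation with a moving interior point, distinguishes three cases for the speed constraint, and appeals to [3] for part of the continuity claim. The approach is developed further in [5], which we know only through its abstract. For one road segment and a fixed arrival time, the optimal profiles are classified in [6] and [7], again starting from the minimum principle. The work in [7] also identifies exceptional "bang" and "bang–coast" profiles, which occur for a null set of data.

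Two older lines of research are related. Once the crossing times are fixed, the position is a smoothest interpolant in the sense of Holladay [8] with bounds on its derivatives; problems of this type are treated in [9], [10]. Continuity of optimal controls under state constraints is studied in [11], under an independence condition on the active constraints.

This paper proves the theorem of [4] by direct comparison. Replacing an arc of the speed graph by its chord respects the speed and acceleration limits and saves energy. Averaging two such replacements shows that the speed is convex or concave between consecutive lights. The acceleration is therefore monotone there, and a least-squares fit shows that it is piecewise linear. One more chord rules out jumps, and the terminal condition is the absence of a jump at the last light.

Read literally, the continuity and terminal claims of [4] have exceptions. The proof in [4] tacitly assumes that multipliers exist with a nonzero coefficient on the cost. We use instead a strict feasibility assumption, which holds for almost all road lengths. Section IV shows that our argument also covers every instance in which those multipliers exist, and indeed every instance in which the claims are true.

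Several of the tools are classical. The least-squares step is the du Bois-Reymond argument, and cutting a corner is the idea behind the Weierstrass–Erdmann conditions; see [12] for both. Restoring feasibility by mixing with a strictly feasible point is the device of Robinson [13]. We have not seen the two-chord argument used for this problem. None of the cited results is needed in the proofs.

## II. Problem Formulation

We use the model of [4], with the origin at the initial position:

$$\dot x=v,\qquad \dot v=u,\qquad x(t_0)=0,\qquad v(t_0)=v_0. \tag{1}$$

There are $N\ge1$ road segments of lengths $l_i>0$, and light $i$ stands at $L_i=l_1+\dots+l_i$. It has period $T_i>0$ and is green for a fraction $D_i\in(0,1)$ of each period. The limits satisfy $0<v_{\min}\le v_{\max}$ and $u_{\min}<0<u_{\max}$. The weights satisfy $\rho_t\ge0$ and $\rho_u>0$; the control law in [4] also requires $\rho_u>0$, since it divides by $\rho_u$.

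**Problem 1 (ECO-AND problem [4]).** Over measurable controls $u$, minimize

$$\rho_t(t_p-t_0)+\rho_u\int_{t_0}^{t_p}u^2(t)\,dt \tag{2}$$

subject to (1) and

$$v_{\min}\le v(t)\le v_{\max},\qquad u_{\min}\le u(t)\le u_{\max}, \tag{3}$$

$$x(t_i)=L_i,\qquad k_iT_i\le t_i\le k_iT_i+D_iT_i,\qquad i=1,\dots,N, \tag{4}$$

for some non-negative integers $k_i$, where $t_p=t_N$.

Controls that agree almost everywhere are identified. From now on, $(x^*,v^*,u^*)$ is any optimal solution and $t_1<\dots<t_N$ are its crossing times. We extend it by setting $u^*=0$ after $t_N$.

Call a Lipschitz function $v$ on $[t_0,\infty)$ an *admissible profile* if $v(t_0)=v_0$, the limits (3) hold with $u=\dot v$, and the energy

$$E(v)=\int_{t_0}^{\infty}\dot v^2(t)\,dt$$

is finite. Admissible profiles form a convex set, and $E$ is convex on it. Write $x_v(t)=\int_{t_0}^t v$, let $\tau(v)$ be the time at which $x_v$ reaches $L_N$, and let $\|\cdot\|$ be the supremum norm on $[t_0,\infty)$.

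Let $[\alpha_i,\beta_i]$ be the green interval of light $i$ that contains $t_i$, intersected with $[t_0,\infty)$. Since $x_v$ is strictly increasing, a profile crosses every light in these intervals exactly when

$$x_v(\alpha_i)\le L_i\le x_v(\beta_i),\qquad i=1,\dots,N. \tag{5}$$

Such a profile, stopped at $\tau(v)$, is feasible for Problem 1. Optimality therefore gives

$$\rho_uE(v^*)\le\rho_uE(v)+\rho_t\big(\tau(v)-t_N\big) \tag{6}$$

for every admissible $v$ that satisfies (5).

**Assumption 1.** Some admissible profile satisfies all the inequalities (5) strictly.

This profile need not be optimal. The optimal vehicle may still cross at the instant a light changes, and any of the limits (3) may be active.

## III. Main Results

We begin with the properties of a chord.

**Lemma 1.** *Let $v$ be admissible and let $I=[p,q]$ with $t_0\le p<q$. Let $v_I$ equal $v$ outside $I$ and interpolate linearly between $v(p)$ and $v(q)$ on $I$. Then $v_I$ is admissible. If $m$ is the mean of $\dot v$ over $I$, then*

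$$E(v)-E(v_I)=\int_I(\dot v-m)^2\,dt, \tag{7}$$

$$\|x_{v_I}-x_v\|\le(u_{\max}-u_{\min})(q-p)^2. \tag{8}$$

*Proof.* The chord takes values between $v(p)$ and $v(q)$, and its slope is $m\in[u_{\min},u_{\max}]$. Hence $v_I$ is admissible. Expanding the square gives (7). Finally, $|v_I-v|$ is at most $(u_{\max}-u_{\min})(q-p)$ on $I$ and is zero elsewhere, which gives (8). ∎

**Theorem 1.** *Let $u^*$ be an optimal acceleration for Problem 1.*

*(i) It has the form $u^*(t)=a(t)t+b(t)$ with $a$ and $b$ piecewise constant. More precisely, on each interval $(t_{i-1},t_i)$ it is monotone and has at most five linear pieces.*

*(ii) Under Assumption 1, $u^*$ is continuous everywhere and $u^*(t_p)=0$.*

*Proof.* For part (i), fix $S=[t_{i-1},t_i]$. An admissible profile that agrees with $v^*$ outside $S$ and covers the same distance during $S$ has the same crossing times. By (6), *no such profile has less energy than $v^*$.*

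**Step 1: $v^*$ is convex or concave on $S$.** Suppose it is neither. As $v^*$ is not convex, its graph rises above one of its chords at some point. Take the largest open interval around that point on which the graph stays above this chord, and let $I\subset S$ be its closure. Then $v_I^*<v^*$ in the interior of $I$. Likewise, as $v^*$ is not concave, there is an interval $I'\subset S$ in whose interior $v_{I'}^*>v^*$.

During $S$, the profile $v_I^*$ covers less distance than $v^*$, and $v_{I'}^*$ covers more. So some convex combination of the two covers exactly the same distance. Both have less energy than $v^*$ by (7), and hence so does the combination. This is a contradiction.

**Step 2: $u^*$ has at most five linear pieces on $S$.** By Step 1 we may take $u^*$ to be the right derivative of $v^*$, which is monotone on $[t_{i-1},t_i)$. The five conditions

$$u^*=u_{\min},\quad u_{\min}<u^*<0,\quad u^*=0,\quad 0<u^*<u_{\max},\quad u^*=u_{\max}$$

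therefore divide $[t_{i-1},t_i)$ into at most five intervals. On the first, third and fifth, $u^*$ is constant.

Let $I=[p,q]$ lie in the second or the fourth. Write $u^*=\ell+r$ on $I$, where $\ell$ is the orthogonal projection of $u^*$ onto the affine functions in $L^2(I)$. Replace $u^*$ by $u^*-\varepsilon r$ on $I$. Since

$$\int_I r\,dt=\int_I(q-t)\,r\,dt=0,$$

the speed and position at $q$ do not change.

By monotonicity, $u^*$ is bounded away from $u_{\min}$, $0$ and $u_{\max}$ on $I$. For small $\varepsilon\in(0,1)$, the new control thus obeys its limits and keeps a constant sign on $I$. The new speed then moves monotonically from $v^*(p)$ to $v^*(q)$, so it obeys its limits too.

The energy falls by $(2\varepsilon-\varepsilon^2)\int_I r^2\,dt$, which forces $r=0$. Since $I$ was arbitrary, $u^*$ is affine on the second and fourth intervals. This proves (i).

**Step 3: Under Assumption 1, there is a constant $C$ such that**

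$$E(v^*)\le E(w)+C\,\|x_w-x^*\| \tag{9}$$

**for every admissible $w$ with $\|x_w-x^*\|<\infty$.** Here $w$ is allowed to run red lights.

Let $\bar v$ satisfy (5) with a margin $\delta>0$ in every inequality. Put

$$d=\|x_w-x^*\|,\qquad \varepsilon=\frac{d}{d+\delta},\qquad z=(1-\varepsilon)w+\varepsilon\bar v .$$

Since $(1-\varepsilon)d=\varepsilon\delta$, we have

$$x_z(\alpha_i)\le(1-\varepsilon)(L_i+d)+\varepsilon(L_i-\delta)=L_i,$$

and in the same way $x_z(\beta_i)\ge L_i$. So (6) applies to $z$. Moreover,

$$x_z(t_N)\ge(1-\varepsilon)(L_N-d)=L_N-\varepsilon(L_N+\delta),$$

so $\tau(z)-t_N\le\varepsilon(L_N+\delta)/v_{\min}$. By convexity, $E(z)\le E(w)+\varepsilon E(\bar v)$. Substituting these two bounds in (6) and using $\varepsilon\le d/\delta$ gives (9).

**Step 4: Inequality (9) rules out jumps.** Fix $s>t_0$. By (i), the jump $\Delta=u^*(s^+)-u^*(s^-)$ is well defined. Take $w=v_I^*$ with $I=[s-h,s+h]$, and let $h\downarrow0$. On $I$, the control differs from its mean by $|\Delta|/2+o(1)$ in absolute value. Hence (7), (8) and (9) give

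$$\tfrac12\Delta^2h+o(h)=E(v^*)-E(w)\le4C(u_{\max}-u_{\min})h^2 .$$

Dividing by $h$ shows that $\Delta=0$, so $u^*$ is continuous. Since $u^*=0$ after $t_N$, the case $s=t_N$ gives $u^*(t_p)=0$. ∎

**Remark 1.** Step 4 treats all times alike. Intersection crossings, contacts with a speed limit, ends of saturated arcs and the final time need no separate junction conditions.

**Remark 2.** Under Assumption 1, $u^*$ is monotone on the last segment and ends at zero, so it has at most three pieces there. The whole profile thus has at most $5N-2$ linear pieces. The smaller count $4N-1$ is announced in [4], with the proof for general $N$ deferred. It is not part of Theorem 1 there, and we neither use nor prove it.

## IV. Scope of the Strict Feasibility Assumption

The proof of Theorem 1 is complete. This section shows that Assumption 1 almost always holds, and that the argument loses no case covered by [4].

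### A. Almost All Road Lengths

**Proposition 1.** *Fix all data except the road lengths. For Lebesgue-almost every $(l_1,\dots,l_N)$, Assumption 1 holds for every optimal solution.*

*Proof.* Fix one of the countably many choices of intervals $[\alpha_i,\beta_i]$, with $t_0\le\alpha_i<\beta_i$. Let $G\subset\mathbb R^N$ be the union, over all admissible $v$, of the nonempty open boxes

$$\prod_{i=1}^N\big(x_v(\alpha_i),\,x_v(\beta_i)\big).$$

The set $G$ is open. It is convex because the admissible profiles form a convex set and $x_v$ is linear in $v$.

If (5) can be satisfied, then $L=(L_1,\dots,L_N)$ lies in the closure of $G$. It can be satisfied strictly exactly when $L\in G$. So Assumption 1 can fail only if $L$ lies on the boundary of one of countably many convex sets, and these boundaries have measure zero. The lengths $l_i$ are obtained from $L$ by an invertible linear map. ∎

### B. The Exact Condition

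Assumption 1 was used only to obtain (9). That inequality is exactly what part (ii) requires.

**Proposition 2.** *For an optimal solution of Problem 1, the following are equivalent.*

*(a) $u^*$ is continuous and $u^*(t_p)=0$.*

*(b) Inequality (9) holds for some $C$ and all admissible $w$ with $\|x_w-x^*\|<\infty$.*

*(c) There are a step function $\lambda_1$ and finite non-negative measures $\eta_1,\eta_2$ on $[t_0,t_N]$, carried by $\{v^*=v_{\min}\}$ and $\{v^*=v_{\max}\}$ respectively, with the following property. For almost every $t\in[t_0,t_N]$, the value $u^*(t)$ minimizes $\rho_uu^2+\lambda_2(t)u$ over $[u_{\min},u_{\max}]$, where*

$$\lambda_2(t)=\int_t^{t_N}\lambda_1(s)\,ds-\eta_1([t,t_N])+\eta_2([t,t_N]).$$

*Proof.* Step 4 shows that (b) implies (a). If (a) holds, take $\eta_1=\eta_2=0$ and $\lambda_1=2\rho_u\dot u^*$, which is a step function by Theorem 1(i). Then $\lambda_2=-2\rho_uu^*$, and (c) follows.

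Assume (c), and put $g=w-v^*$, so that $g(t_0)=0$. With all integrals taken over $[t_0,t_N]$, the minimum property and Fubini's theorem give

$$\rho_u\big(E(w)-E(v^*)\big)\ge-\int\lambda_2\,\dot g\,dt=-\int\lambda_1g\,dt+\int g\,d\eta_1-\int g\,d\eta_2\ge-\int\lambda_1g\,dt .$$

The last inequality holds because $g\ge0$ where $v^*=v_{\min}$ and $g\le0$ where $v^*=v_{\max}$. The integral of $g$ over any interval is at most $2\|x_w-x^*\|$ in absolute value. Since $\lambda_1$ is a step function, (b) follows. ∎

The multipliers used in [4] are the special case of (c) in which $\eta_1,\eta_2$ have densities and $\lambda_1$ jumps only at crossing times. Whenever they exist, Step 4 therefore applies without Assumption 1.

## V. Examples

The next two instances show that part (ii) of Theorem 1 fails if Assumption 1 is simply deleted. They realize within Problem 1 the exceptional profiles listed in [7]. Similar behavior at the edge of feasibility is studied in [14].

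Take $N=1$, $t_0=0$, $T_1=10$, $v_0=v_{\min}=1$, $v_{\max}=2$ and $u_{\max}=-u_{\min}=1$, with any weights. Every admissible profile satisfies

$$1\le v(t)\le\min\{1+t,\,2\}. \tag{10}$$

In both instances $l_1<10$, so the vehicle reaches the light before time $10$ and must use the first green interval.

**Example 1 (a jump).** Let $l_1=7/2$ and $D_1=1/5$, so the first green interval is $[0,2]$. The upper bound in (10) has integral exactly $7/2$ over $[0,2]$. It is therefore the only feasible speed profile, and hence optimal. Its acceleration jumps from $1$ to $0$ at $t=1$.

**Example 2 (nonzero final acceleration).** Let $l_1=3/2$ and $D_1=1/10$, so the first green interval is $[0,1]$. By the same reasoning, the only feasible control is $u\equiv1$ on $[0,1]$. Thus $u^*(t_p)=1$.

Adding earlier lights with the same timing changes neither example, so both failures occur for every $N$.

## VI. Conclusions

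For a positive minimum speed and a positive energy weight, the optimal acceleration in the ECO-AND problem is piecewise linear for any number of intersections. This follows from two comparisons within a single road segment. When the chosen green intervals can be met with slack, a further chord shows that the acceleration is continuous and vanishes at the last light. These two properties can fail, but only for a null set of road lengths, and they hold precisely when inequality (9) does.
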